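\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Rs}{R^{\mathrm{split}}}
\newcommand{\Ru}{R^{\mathrm{use}}}
\newcommand{\Rf}{R^{\mathrm{flat}}}
\newcommand{\Rt}{R^{\mathrm{tp}}}
\newcommand{\Rc}{R^{\mathrm{cc}}}

\begin{document}
\title{Price Differentiation without User Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider that cannot observe willingness to pay can still separate its users with a quantity-based menu, as long as nobody can open several accounts. We determine how much revenue depends on this condition. The provider has a fixed capacity and faces finitely many groups of infinitesimal users with utilities $\theta u(s)$. The concave function $u$ is common to all users, and the private types $\theta$ differ by a factor of at most $H$. Their distribution is arbitrary. We prove that the worst-case ratio of the optimal revenue with one account per user to the optimal revenue with unlimited free accounts is $(1+o(1))\sqrt{\ln H}$ as $H\to\infty$. The lower bound holds for all menus, and the matching upper bound uses plans whose rate varies over time. With constant rates, one two-part tariff is within a factor $3+\sqrt{2\ln H}$ of the one-account optimum, and concave tariffs cannot improve the constant $\sqrt2$. For piecewise linear tariffs with $J$ breakpoints and one account per user, the worst-case ratio is $\Theta(1+\sqrt{(\ln H)/J})$. For the logarithmic utility, the worst-case cost of multiple accounts falls to $(1+o(1))\ln\ln H$.
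\end{abstract}

\section{Introduction}

The theory of nonlinear pricing tells a monopolist how to extract the most revenue from users with private valuations \cite{mussa,maskin,wilson}. Its tariffs can be intricate, and their unit price can rise and fall with the quantity. Network operators mostly use flat fees, usage charges, and simple combinations of the two.

Li and Huang \cite{li} studied this contrast in a network with limited capacity. They asked how revenue depends on the complexity of the pricing scheme and on the provider's information. Under incomplete information they found that, when the user groups are far enough apart, a public menu reproduces the revenue of group-specific unit prices. Their menu charges \emph{more} per unit for larger purchases. As they observed, a heavy user could evade it by posing as several light users. They pointed to hardware addresses as a way of identifying users, and did not analyze the matter further.

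Knowing which accounts belong to the same user is thus a separate piece of network information. It is also a fragile one, since addresses can be changed and accounts created in software. This leads to two questions.
\begin{enumerate}
\item How much revenue is lost when users can open any number of accounts, and the provider redesigns its menu accordingly?
\item How close do simple tariffs come to the best that can be done, with or without identities?
\end{enumerate}

We answer both in the worst case over markets with a capacity constraint, infinitesimal users, and utilities $\theta u(s)$ with a common concave $u$. We make no regularity assumption on the distribution of $\theta$. The only parameter is a bound $H$ on the ratio of the largest type to the smallest. The benchmark is the optimal revenue under incomplete information with one account per user. The results are the following.
\begin{itemize}
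\item \emph{Simple tariffs} (Theorems~\ref{th:simple} and~\ref{th:simplelow}): The best two-part tariff is within a factor $3+\sqrt{2\ln H}$ of the benchmark, and so is the better of a flat fee and a usage price. The constant $\sqrt2$ is sharp, even for arbitrary concave tariffs. With $J$ breakpoints and one account per user, the worst-case factor is $\Theta(1+\sqrt{(\ln H)/J})$.
\item \emph{Account splitting} (Theorem~\ref{th:main}): With unlimited free accounts, the worst-case factor is $(1+o(1))\sqrt{\ln H}$. This is our main result. To attain the constant $1$, the provider throttles all plans by a common time-varying factor. If rates must be constant, we show only that the leading constant lies between $1$ and $\sqrt2$.
\item \emph{Logarithmic utility} (Theorem~\ref{th:log}): For $u(s)=\ln(1+s)$, the utility of \cite{li}, account splitting costs a worst-case factor $(1+o(1))\ln\ln H$. A two-part tariff attains this guarantee.
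\end{itemize}

Repeated purchases as a limit on nonlinear pricing were studied by Katz \cite{katz} and Alger \cite{alger}. In auctions the same manipulation is called false-name bidding \cite{yokoo}, and Goel and Plaut \cite{goel} examine it for convex prices in markets. Briest et al.\ \cite{briest} and Chawla, Teng and Tzamos \cite{chawla} consider buyers who may take many options from a menu over $n$ items. They show that the best such menu is within $O(\log n)$ of item pricing, and that its gap to the unrestricted optimum is unbounded. Their types are multidimensional. We know of no earlier tight bound on the cost of splitting in the one-dimensional model of nonlinear pricing.

Shakkottai et al.\ \cite{shakkottai} introduced the price of simplicity for network tariffs. The loss from offering few prices to \emph{observable} groups is bounded by Bergemann, Castro and Weintraub \cite{bcw} and, with scarce inventory, by Jin and Li \cite{jin}. Caragiannis, Jiang and Kerentzis \cite{cara} bound the revenue gap of linear pricing for a divisible item. The work closest to our results on simple tariffs is that of Bergemann, Cai, Wu and Zabarnyi \cite{bcwz}. Under convex production costs, they prove that a two-part tariff earns a constant share of the optimal profit if values are regular and the elasticity of marginal cost is bounded below. They also show that no constant share is possible without regularity. Our objective is revenue under a capacity constraint, so neither set of results contains the other. For this objective we find the exact growth of the gap without regularity.

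Some of our tools are standard. Lemma~\ref{le:bench} is the unit-by-unit accounting of nonlinear pricing \cite{wilson}. Averaging over prices on a logarithmic scale is used, for example, in \cite{chawla}. Lemma~\ref{le:copy} follows the pattern of virtual-value and duality bounds \cite{myerson,cdw}. Tariffs with a nonincreasing average price are used to rule out arbitrage in \cite{chen}.

\section{System Model}

A provider has capacity $S>0$ and serves $I$ groups. Group $i$ is a mass $N_i>0$ of infinitesimal users, each of whom obtains utility $\theta_iu(s)$ from a rate $s\ge0$. The function $u$ is \emph{admissible}: it is continuous, concave, nondecreasing and not identically zero, with $u(0)=0$ and $u(s)/s\to0$ as $s\to\infty$. We number the groups so that $0<\theta_1<\dots<\theta_I$, which reverses the order of \cite{li}, and put $Q_i=\sum_{j\ge i}N_j$. The \emph{spread} of the market is $\theta_I/\theta_1$. Throughout, $H>1$ is an upper bound on the spread and $L=\ln H$.

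A \emph{plan} is a price $t\ge0$ together with a bounded measurable rate profile $\sigma:[0,1]\to[0,\infty)$ over the billing period. It gives a user of type $\theta$ the surplus $\theta\int_0^1u(\sigma(\tau))\,d\tau-t$. In Stage~1 the provider, who knows the market but not the group of any user, publishes a set of plans. In Stage~2 users choose what to buy, and may buy nothing. We compare two information structures.
\begin{enumerate}
\item \textbf{With identities}: a user buys at most one plan.
\item \textbf{Without identities}: a user buys any finite collection of plans, with repetitions allowed. Prices add, and so do rate profiles.
\end{enumerate}
An \emph{outcome} divides each group into finitely many parts and assigns a surplus-maximizing purchase to each part. Thus the provider may break ties. An outcome is \emph{feasible} if the total rate never exceeds $S$. Let $R^*$ and $\Rs$ be the suprema of revenue over feasible outcomes with and without identities. A collection of plans can be listed as one plan, so $\Rs\le R^*$.

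A \emph{tariff} is a lower semicontinuous function $T:[0,\infty)\to[0,\infty]$ with $T(0)=0$. It offers the constant rate $s$ at price $T(s)$ whenever that price is finite. Outcomes of a tariff are taken with identities. We use the following classes, with their optimal revenues in parentheses.
\begin{itemize}
\item \emph{Usage price} ($\Ru$): $T(s)=ps$.
\item \emph{Flat fee} ($\Rf$): $T(s)=t$ for $0<s\le\bar s$, and $T(s)=\infty$ above the cap $\bar s$.
\item \emph{Two-part tariff} ($\Rt$): $T(s)=f+ps$ for $s>0$, with $f,p\ge0$.
\item \emph{Concave tariff} ($\Rc$): $T$ is finite and concave. This covers all menus of two-part tariffs.
\item \emph{$J$ breakpoints} ($R^J$): at most $J$ points cut $(0,\infty)$ into open intervals, on each of which $T$ is affine or identically infinite. This covers the menus of \cite{li} with $J+1$ steps.
\end{itemize}
Each class is closed under multiplication by $\alpha\ge1$. If $T$ is subadditive, a second account is useless, so its outcomes remain outcomes without identities. Concave tariffs are subadditive, and hence
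\[
\Ru\le\Rt\le\Rc\le\Rs\le R^*.
\]
The \emph{worst-case ratio} of any of these revenues $R$ is the supremum of $R^*/R$ over all markets of spread at most $H$.

One tariff will recur. Given groups $i_1<\dots<i_m$ and caps $0=s_0<s_1<\dots<s_m$, the \emph{ladder} charges $t_j$ on $(s_{j-1},s_j]$ and is infinite above $s_m$, where $t_0=0$ and
\[
t_j-t_{j-1}=\theta_{i_j}\bigl(u(s_j)-u(s_{j-1})\bigr).
\]
Moving from cap $j-1$ to cap $j$ changes the surplus of type $\theta$ by $(\theta-\theta_{i_j})(u(s_j)-u(s_{j-1}))$. So there is an outcome in which group $i$ buys the last cap $s_j$ with $i_j\le i$. Its revenue is $\sum_jQ_{i_j}(t_j-t_{j-1})$.

\section{Decomposing the Optimal Revenue}\label{sec:dec}

\subsection{Pivotal Groups and Phases}

Let $i_0$ be the largest index that maximizes $\theta_iQ_i$. While $i_{k-1}<I$, let $i_k$ be the largest index that maximizes $\theta_iQ_i$ among $i>i_{k-1}$. This gives the \emph{pivotal groups} $i_0<\dots<i_K=I$, which do not depend on $u$. Write
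\[
\vartheta_k=\theta_{i_k},\qquad q_k=Q_{i_k},\qquad \rho_k=\vartheta_kq_k,\qquad \Delta_k=\ln(\vartheta_k/\vartheta_{k-1}),
\]
with $\Delta_0=\infty$. The $\rho_k$ decrease, and $\sum_{k\ge1}\Delta_k\le L$.

Fix a reference price $\lambda>0$. For a \emph{markup} $y\ge0$, let $d_k(y)$ be the largest maximizer of $\vartheta_ku(s)-\lambda e^ys$. Put $b_k=d_k(0)$ and $b_{-1}=0$. We call the units in $(b_{k-1},b_k]$ \emph{phase $k$}, and define
\begin{equation}\label{eq:def}
r_k=\rho_k\bigl(u(b_k)-u(b_{k-1})\bigr),\qquad A_u(\lambda)=\sum_{k=0}^Kr_k,\qquad g_k(y)=q_k\lambda e^y\bigl(d_k(y)-b_{k-1}\bigr)^+ .
\end{equation}
Here $r_k$ is the revenue from selling phase $k$ at its full value to type $\vartheta_k$, and $g_k(y)$ is what the usage price $\lambda e^y$ collects from the part of the phase that this type accepts. We have $d_k(\Delta_k)=b_{k-1}$ for $k\ge1$, so $g_k(y)=0$ for $y\ge\Delta_k$. Integrating $\vartheta_ku'$ over the phase by its level sets gives
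\begin{equation}\label{eq:cake}
r_k=g_k(0)+\int_0^{\Delta_k}g_k(y)\,dy .
\end{equation}

\begin{lemma}\label{le:bench}
For every $\lambda>0$, $R^*\le\lambda S+A_u(\lambda)$.
\end{lemma}
\begin{IEEEproof}
Take a feasible outcome with identities. Replace each profile by the smallest constant rate of the same utility. By Jensen's inequality this rate is at most the mean of the profile, so the total rate is at most $S$.

Incentive compatibility implies that a higher type receives at least as large a rate. We can therefore list the parts $j=1,2,\dots$ so that their types $\theta^j$ and rates $s^j$ are both nondecreasing. Let $t^j$ be the payments, let $t^0=s^0=0$, and let $M^j$ be the total mass of parts $j,j+1,\dots$. Part $j$ does not prefer purchase $j-1$, so the revenue is
\[
\sum_jM^j(t^j-t^{j-1})\le\sum_j\int_{s^{j-1}}^{s^j}M^j\theta^ju'(s)\,ds .
\]
Points with $\theta^ju'(s)<\lambda$ contribute at most $\lambda\sum_jM^j(s^j-s^{j-1})\le\lambda S$. Almost every other point lies in some phase $k$. If $k\ge1$, then $\vartheta_{k-1}u'(s)<\lambda$, so $\theta^j>\vartheta_{k-1}$. For every $k$ the definition of $i_k$ now gives $M^j\theta^j\le\rho_k$. These points therefore contribute at most $\sum_kr_k$.
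\end{IEEEproof}

\subsection{Removing the Capacity Constraint}

A floor on the unit price can stand in for the capacity constraint.

\begin{lemma}\label{le:clear}
Let $T$ be a tariff with $T(s)\ge\lambda s$ for all $s$. Suppose that it has an outcome, feasible or not, with revenue $R$. Then for some $\alpha\ge1$ the tariff $\alpha T$ has a feasible outcome with revenue at least $\min\{R,\lambda S\}$.
\end{lemma}

The proof, in Appendix~\ref{ap:clear}, raises all prices until the market clears. We use the lemma as follows. If the feasible revenue of a class of tariffs is at most $V<\lambda S$, and the class is closed under scaling up, then \emph{every} outcome of a member with $T(s)\ge\lambda s$ has revenue at most $V$.

\begin{lemma}\label{le:three}
Each of the following tariffs can be chosen with $T(s)\ge\lambda s$ and with an outcome, feasible or not, whose revenue is at least the stated amount.
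\begin{itemize}
\item[(a)] For any $y\ge0$, a usage price with revenue $\sum_kg_k(y)$.
\item[(b)] For any $k$, a flat fee, and also a two-part tariff, with revenue $\rho_ku(b_k)\ge r_k$.
\item[(c)] For any set $\mathcal K$ of at most $J$ phases, a tariff with $J$ breakpoints and revenue $\sum_{k\in\mathcal K}r_k$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) At the price $p=\lambda e^y$, let each user buy the largest optimal quantity. All types of at least $\vartheta_k$ buy at least $d_k(y)$. With $d_{-1}=0$, the revenue is at least $\sum_kq_kp\,(d_k(y)-d_{k-1}(y))$. Each term is nonnegative and $d_{k-1}(y)\le b_{k-1}$, so the $k$th term is at least $g_k(y)$.

(b) We may assume $b_k>0$. Use the cap $b_k$ and the fee $\vartheta_ku(b_k)\ge\lambda b_k$. For a two-part tariff, use the unit price $\lambda$ and the fee $\vartheta_ku(b_k)-\lambda b_k$. In both cases every type of at least $\vartheta_k$ has an optimal purchase that costs at least $\vartheta_ku(b_k)$.

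(c) Discard the empty phases and use the ladder with groups $i_k$ and caps $b_k$, $k\in\mathcal K$. It satisfies $T(s)\ge\lambda s$ because $\vartheta_ku'\ge\lambda$ on $(0,b_k)$.
\end{IEEEproof}

\section{Simple Tariffs under Incomplete Information}

\subsection{Revenue Guarantees}

\begin{theorem}\label{th:simple}
In every market of spread at most $H$, and for every $J\ge1$,
\begin{align}
R^*&\le3\max\{\Rf,\Ru\}+\sqrt{2\,\Rf\,\Ru\ln H},\label{eq:gm}\\
R^*&\le\bigl(3+\sqrt{2\ln H}\bigr)\Rt,\label{eq:tp}\\
R^*&\le\bigl(4+\sqrt{2(\ln H)/J}\bigr)R^J.\label{eq:J}
\end{align}
\end{theorem}
\begin{IEEEproof}
Suppose that $\sum_kg_k(y)\le P$ for all $y\ge0$ and that $r_k\le F$ for all $k$. For any $Y>0$, insert $1=(1-y/Y)^++\min\{1,y/Y\}$ in the integral in (\ref{eq:cake}). Summing over $k\ge1$ and adding $r_0$ gives
\begin{equation}\label{eq:master}
A_u(\lambda)\le F+P+\frac{PY}2+\sum_{k\ge1}\min\Bigl\{1,\frac{\Delta_k}Y\Bigr\}r_k .
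\end{equation}
The last sum is at most $FL/Y$. With $Y=\sqrt{2FL/P}$, Lemma~\ref{le:bench} yields $R^*\le\lambda S+F+P+\sqrt{2FPL}$.

By Lemmas~\ref{le:clear} and~\ref{le:three}, we may take $(F,P)=(\Rf,\Ru)$, or $F=P=\Rt$, whenever $\lambda S>\max\{F,P\}$. Letting $\lambda S$ decrease to this maximum proves (\ref{eq:gm}) and (\ref{eq:tp}).

For (\ref{eq:J}), take $F=P=R^J<\lambda S$. The $J$ largest $r_k$ sum to at most $R^J$, so each remaining one is at most $R^J/J$. The last sum in (\ref{eq:master}) is then at most $R^J(1+L/(JY))$. Take $Y=\sqrt{2L/J}$ and let $\lambda S$ decrease to $R^J$.
\end{IEEEproof}

The square root has a simple source. Usage prices account for the units sold at low markups. A phase that contains a high markup $y$ uses up at least $y$ of the total range $L$ of log types. There can be few such phases, and one flat fee captures any one of them.

\begin{theorem}\label{th:simplelow}
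As $H\to\infty$, the worst-case ratios of $\max\{\Rf,\Ru\}$, of $\Rt$ and of $\Rc$ are all $(1+o(1))\sqrt{2\ln H}$. For all $H>1$ and $J\ge1$, the worst-case ratio of $R^J$ is at least $\frac15\sqrt{2(\ln H)/J}-1$, and hence is $\Theta(1+\sqrt{(\ln H)/J})$.
\end{theorem}

Appendix~\ref{ap:simplelow} contains the proof.

\subsection{Properties}

\subsubsection{Complexity against revenue} In the worst case, an unlimited menu of two-part tariffs is asymptotically no better than one of them. With identities, order $\ln H$ breakpoints are necessary and sufficient to guarantee a constant share of $R^*$.

\subsubsection{Large losses need distant groups} Summing (\ref{eq:cake}) directly gives $R^*\le(3+\max_{k\ge1}\Delta_k)\Rt$, where an empty maximum is zero. Suppose, for example, that $\theta_iQ_i$ strictly decreases after its peak and that adjacent types differ by a factor of at most $\beta$. Then $R^*\le(3+\ln\beta)\Rt$. So identities can be worth a large factor only when some groups are far apart. This is also the regime in which the menu of \cite{li} succeeds.

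\section{Price Differentiation under Account Splitting}

Since $\Rt\le\Rs$, account splitting costs at most a factor $3+\sqrt{2\ln H}$. The exact leading term is smaller.

\begin{theorem}\label{th:main}
Let $\Gamma(H)$ be the supremum of $R^*/\Rs$ over all markets with an admissible utility and spread at most $H$, where plans may have time-varying rates. Then
\[
\lim_{H\to\infty}\frac{\Gamma(H)}{\sqrt{\ln H}}=1 .
\]
\end{theorem}

The theorem follows from Propositions~\ref{pr:low} and~\ref{pr:up}.

\subsection{What Splitting Takes Away}

A single deviation suffices: a user buys $n$ copies of the purchase of a user in the next lower group.

\begin{lemma}\label{le:copy}
Fix an integer $n\ge1$ and a number $\kappa\ge0$. Let $\omega_i=\theta_i\sum_{j\ge i}n^{j-i}N_j$ and $\omega_{I+1}=0$. Then
\begin{equation}\label{eq:copy}
\Rs\le\kappa S+\sum_{i=1}^I\sup_{s\ge0}\bigl\{\omega_iu(s)-\omega_{i+1}u(ns)-\kappa N_is\bigr\}.
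\end{equation}
\end{lemma}
\begin{IEEEproof}
Take a feasible outcome without identities. Let $t_i$ be the mean payment in group $i$, and let $X_i$ be the rate of a random member at a uniformly random time. Put $t_0=X_0=0$. Averaging the constraints for the above deviation gives
\[
t_i-nt_{i-1}\le\theta_i\bigl(\mathbb Eu(X_i)-\mathbb Eu(nX_{i-1})\bigr).
\]
Multiply by $\omega_i/\theta_i$ and sum. Since $\omega_i/\theta_i-n\omega_{i+1}/\theta_{i+1}=N_i$ (the second term being absent for $i=I$), we obtain
\[
\sum_iN_it_i\le\sum_i\mathbb E\bigl[\omega_iu(X_i)-\omega_{i+1}u(nX_i)\bigr].
\]
Add $\kappa(S-\sum_iN_i\mathbb EX_i)\ge0$ to the right side.
\end{IEEEproof}

\begin{remark}
The proof needs the capacity constraint only on average. It also covers lotteries that are bought in advance and drawn independently for each account. Indeed, concavity gives $\mathbb Eu(X^{(1)}+\dots+X^{(n)})\ge\mathbb Eu(nX^{(1)})$ for identically distributed rates.
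\end{remark}

\begin{proposition}\label{pr:low}
$\Gamma(H)\ge\sqrt{\ln H}-O(\ln\ln H)$.
\end{proposition}
\begin{IEEEproof}
Fix integers $I,n\ge2$. Let $p_1=I^2$ and $p_{i+1}=p_iI/(I-i)$ for $i<I$. With the convention $1/p_{I+1}=0$,
\begin{equation}\label{eq:tele}
\frac1{p_i}-\frac1{p_{i+1}}=\frac i{Ip_i}\qquad(1\le i\le I).
\end{equation}
Put $\theta_0=1$ and $a_0=0$, and for $1\le i\le I$ let
\[
\theta_i=p_i\theta_{i-1},\qquad a_i=n^i,\qquad N_i=\frac i{Ip_ia_i}.
\]
Let $u'=1/\theta_{i-1}$ on $(a_{i-1},a_i)$ and $u'=0$ above $a_I$. Set $S=\sum_iN_ia_i$, which equals $I^{-2}$ by (\ref{eq:tele}).

The ladder with all groups and caps $a_i$ has a feasible outcome. Hence
\[
R^*\ge\sum_iN_ip_i(a_i-a_{i-1})\ge\Bigl(1-\frac1n\Bigr)\frac{I+1}2 .
\]

Now apply Lemma~\ref{le:copy} with $\kappa=I$. By (\ref{eq:tele}), $\omega_i=\theta_{i-1}/a_i$. Since $u(s)\le a_{i-1}+\min\{s,a_i\}/\theta_{i-1}+s/\theta_i$,
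\[
\omega_iu(s)\le\frac{\theta_I}n+\min\Bigl\{\frac s{a_i},1\Bigr\}+IN_is .
\]
For $i<I$ we have $u'\ge1/\theta_i$ on $(0,a_{i+1})$, so $\omega_{i+1}u(ns)\ge\min\{s/a_i,1\}$. The minimum thus cancels in every term of (\ref{eq:copy}) but the last, and
\[
\Rs\le\frac1I+1+\frac{I\theta_I}n .
\]
The types do not depend on $n$. As $n\to\infty$, our lower bound on $R^*/\Rs$ tends to $I/2$. Finally,
\[
\ln\frac{\theta_I}{\theta_1}=2(I-1)\ln I+\sum_{j=1}^{I-1}j\ln\frac Ij=\frac{I^2}4+O(I\ln I).
\]
So the spread is at most $H$ for some $I=2\sqrt L-O(\ln L)$.
\end{IEEEproof}

\subsection{What the Provider Can Keep}\label{sec:keep}

By Theorem~\ref{th:simplelow}, a matching guarantee has to go beyond concave tariffs. We first smooth the utility. We then use tariffs whose marginal price repeatedly dips and recovers while the average price falls.

\subsubsection{A common throttle} Fix $\delta\in(0,1/2)$ and put $\varepsilon=\delta^2$. A plan of \emph{nominal rate} $s$ has the profile $\sigma(\tau)=s\tau^{1/\varepsilon}$. Nominal rates add across accounts, and the delivered rate never exceeds the nominal one. A user of type $\theta$ values the nominal rate $s$ at $\theta v(s)$, where
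\[
v(s)=\int_0^1u(s\tau^{1/\varepsilon})\,d\tau=\varepsilon s^{-\varepsilon}\int_0^su(z)z^{\varepsilon-1}\,dz .
\]
The function $v$ is admissible and continuously differentiable on $(0,\infty)$. Differentiation and integration by parts show that
\begin{equation}\label{eq:elastic}
s^{1+\varepsilon}v'(s)=\varepsilon\int_0^sz^\varepsilon u'(z)\,dz\quad\text{is nondecreasing in }s.
\end{equation}
So the marginal utility of $v$ cannot drop abruptly, whatever $u$ is. The next lemma shows that smoothing costs little.

\begin{lemma}\label{le:smooth}
For every $\lambda>0$, $\;R^*\le\varepsilon^{-1-1/\varepsilon}\lambda S+A_v(\lambda)/(1-2\varepsilon)$.
\end{lemma}
\begin{IEEEproof}
Let $c=\varepsilon^{1/\varepsilon}$ and $\Lambda=\lambda/(c\varepsilon)$. Let $\hat b_k$ be the phase boundaries for $(u,\Lambda)$, and let $b_k$ be those for $(v,\lambda)$. Since $\tau^{1/\varepsilon}\ge c$ for $\tau\ge\varepsilon$, we have $v(\hat b_k/c)\ge(1-\varepsilon)u(\hat b_k)$. Also $\lambda\hat b_k/c=\varepsilon\Lambda\hat b_k\le\varepsilon\vartheta_ku(\hat b_k)$. The optimality of $b_k$ gives
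\[
\vartheta_kv(b_k)\ge\vartheta_kv(\hat b_k/c)-\lambda\hat b_k/c\ge(1-2\varepsilon)\vartheta_ku(\hat b_k).
\]
With $\rho_{K+1}=0$, we have $A_v(\lambda)=\sum_k(\rho_k-\rho_{k+1})v(b_k)$, and likewise for $A_u(\Lambda)$. Hence $A_v(\lambda)\ge(1-2\varepsilon)A_u(\Lambda)$. Apply Lemma~\ref{le:bench} at $\Lambda$.
\end{IEEEproof}

For the rest of this subsection and in Appendix~\ref{ap:up}, let $V=\Rs$ and $\lambda=2V/S$, and let $d_k,b_k,r_k,g_k$ refer to $(v,\lambda)$. A feasible outcome of a subadditive tariff in the market with utility $v$ is, through the throttle, a feasible outcome without identities in the original market. By Lemma~\ref{le:clear}, every outcome of such a tariff with $T(s)\ge\lambda s$ has revenue at most $V$. In particular, Lemma~\ref{le:three} gives
\begin{equation}\label{eq:basic}
\sum_kg_k(y)\le V\quad(y\ge0),\qquad r_k\le V .
\end{equation}

\subsubsection{Descending schedules} For $1\le x\le1/\delta$ define
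\[
D(x)=-\frac1\varepsilon\ln\bigl(1-\varepsilon(x-1)\bigr),\qquad\eta(x)=D(x)-\ln x,
\]
and let $y_*=(1+\varepsilon)D(1/\delta)$. We have $\eta(1)=0$ and
\[
\eta'(x)=\frac{1+\varepsilon}{1-\varepsilon(x-1)}\Bigl(1-\frac1x\Bigr).
\]
The first factor is at most $(1+\delta^2)/(1-\delta)\le1+3\delta$. Therefore
\begin{equation}\label{eq:eta}
0\le\eta(x)\le(1+3\delta)(x-1-\ln x),\qquad\eta(x)\le y_* .
\end{equation}

A \emph{schedule} is a finite, possibly empty, sequence of steps $(k_j,y_j,x_j)$ such that
\[
1\le k_1<k_2<\dots\le K,\qquad y_j\ge y_*,\qquad 1\le x_j\le1/\delta,\qquad y_{j+1}\le y_j-\eta(x_j).
\]
Its \emph{value} is $\sum_jx_jg_{k_j}(y_j)$. A step collects $x$ times what a usage price would collect from the phase, and in exchange lowers all later markups by $\eta(x)$. Near $x=1$ the gain is of first order and the sacrifice is of second order.

\begin{lemma}\label{le:sched}
Every schedule has value at most $V$.
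\end{lemma}
\begin{IEEEproof}
Delete the steps of value zero. What remains is a schedule, because $\eta\ge0$. Put
\[
p_j=\lambda e^{y_j},\qquad a_j=d_{k_j}(y_j)>b_{k_j-1},\qquad s_j=a_je^{D(x_j)},\qquad s_0=0 .
\]
We have $\vartheta_{k_j}v'\ge p_j$ on $(0,a_j]$. By (\ref{eq:elastic}) and $y_j\ge y_*$,
\begin{equation}\label{eq:slope}
\vartheta_{k_j}v'(s)\ge p_j\min\bigl\{1,(a_j/s)^{1+\varepsilon}\bigr\}\ge\lambda\qquad(0<s\le s_j).
\end{equation}
Hence $s_j\le b_{k_j}$ for all $j$, and so $s_{j-1}\le b_{k_j-1}<a_j\le s_j$.

Define a continuous tariff $T$ whose slope on $(s_{j-1},s_j)$ is the middle expression of (\ref{eq:slope}), and whose slope after the last $s_j$ is $\lambda$. Then $T(s)\ge\lambda s$. The definition of $D$ gives
\begin{equation}\label{eq:incr}
T(s_j)-T(s_{j-1})=p_j(x_ja_j-s_{j-1}).
\end{equation}

We check that $T$ is subadditive. The inequality $T(s_{j-1})\ge p_js_{j-1}$ holds for $j=1$. If it holds for $j$, then (\ref{eq:incr}) gives
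\[
T(s_j)\ge p_jx_ja_j=p_je^{-\eta(x_j)}s_j\ge p_{j+1}s_j ,
\]
so it holds for $j+1$. On $(s_{j-1},s_j)$ the slope is nonincreasing and at most $p_j$. Therefore $T(s)\ge p_js_{j-1}+(s-s_{j-1})T'(s)\ge sT'(s)$ on that interval. After the last $s_j$ we also have $T(s)\ge\lambda s=sT'(s)$. Thus $T(s)/s$ is nonincreasing, which implies subadditivity.

For $\theta\ge\vartheta_{k_j}$, the surplus $\theta v-T$ is nondecreasing on $[0,s_j]$ by (\ref{eq:slope}). If all users take their largest optimal quantity, these types buy at least $s_j$. By (\ref{eq:incr}), the revenue of this outcome is at least
\[
\sum_jq_{k_j}p_j(x_ja_j-s_{j-1})\ge\sum_jx_jq_{k_j}p_j(a_j-b_{k_j-1}).
\]
The right side is the value of the schedule, and the revenue is at most $V$.
\end{IEEEproof}

It remains to show that some schedule is valuable whenever $A_v(\lambda)$ is large. Appendix~\ref{ap:up} does this by averaging the dynamic program for the best schedule over all markups, with a weight chosen so that each phase is counted in full.

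\begin{proposition}\label{pr:up}
$\limsup_{H\to\infty}\Gamma(H)/\sqrt{\ln H}\le1$.
\end{proposition}

\section{Logarithmic Utility}

In the lower bounds above, the utility depends on $H$. For the fixed utility of \cite{li}, the cost of splitting is smaller but still unbounded.

\begin{theorem}\label{th:log}
Let $u(s)=\ln(1+s)$. Every market of spread at most $H$ satisfies
\[
R^*\le\bigl(4+\ln(1+\ln H)\bigr)\Rt .
\]
Conversely, as $H\to\infty$ there are such markets with $R^*/\Rs\ge\ln\ln H-O(\ln\ln\ln H)$.
\end{theorem}

The proof is in Appendix~\ref{ap:log}. For this utility, then, a subscription fee plus one usage price has asymptotically the best worst-case guarantee among all menus that users are free to split.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the two explicit guarantees for two-part tariffs, rounded up. Each is also an upper bound on $R^*/\Rs$. For example, if valuations vary by a factor of one million, some two-part tariff still earns more than $12\%$ of $R^*$, whatever the admissible utility and the group sizes. At moderate $H$ the additive constants, which we have not optimized, make up much of the bounds. Our sharpness statements concern only the leading terms.

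\begin{table}[h]
\centering
\caption{Upper bounds on $R^*/\Rt$}\label{tab}
\begin{tabular}{l|cccc}
\hline
Spread $H$&$10$&$10^2$&$10^4$&$10^6$\\ \hline
Any admissible utility (Theorem~\ref{th:simple})&5.15&6.04&7.30&8.26\\
Logarithmic utility (Theorem~\ref{th:log})&5.20&5.73&6.33&6.70\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We considered a capacity-constrained provider whose users share a concave utility up to a private factor. In the worst case, the ability to limit each user to one account is worth a factor $(1+o(1))\sqrt{\ln H}$ in revenue. A single two-part tariff needs no identification, and its worst-case ratio is asymptotically only $\sqrt2$ times as large.

Two questions remain open. For menus with constant rates, Proposition~\ref{pr:low} and Theorem~\ref{th:simple} place the leading constant between $1$ and $\sqrt2$, and we do not know whether the throttle is needed. We have also assumed that accounts are free and unlimited. Costly or limited accounts lead to intermediate problems that we have not solved.

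\appendices

\section{Proof of Lemma~\ref{le:clear}}\label{ap:clear}

An optimal quantity under $\alpha T$ satisfies $\alpha\lambda s\le\theta_Iu(s)$. For $\alpha\ge1$ these quantities therefore lie in a fixed bounded interval, and they tend to zero uniformly as $\alpha\to\infty$. The surplus is upper semicontinuous in $s$, so each group has a nonempty compact set of optimal quantities. The optimal surplus is a finite convex function of $\alpha>0$, and hence is continuous. It follows that the optimal quantities have a closed graph in $\alpha$.

A group can be divided between its smallest and largest optimal quantities. So the total rates of the outcomes of $\alpha T$ form an interval $[E_-(\alpha),E_+(\alpha)]$, with $E_+$ upper and $E_-$ lower semicontinuous.

If the given outcome is feasible, take $\alpha=1$. Otherwise $E_+(1)>S$, and there is a largest $\alpha$ with $E_+(\alpha)\ge S$. Since $E_-(\alpha')<S$ for all $\alpha'>\alpha$, we have $E_-(\alpha)\le S$. Some outcome of $\alpha T$ then has total rate exactly $S$, and its revenue is at least $\lambda S$.\hfill$\blacksquare$

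\section{Proof of Theorem~\ref{th:simplelow}}\label{ap:simplelow}

The upper bounds follow from Theorem~\ref{th:simple}. One family of markets gives all the lower bounds.

\textbf{Step 1: The market.} Fix $\gamma\in(0,1)$ and integers $B,M\ge1$, and let $\ell_*=\gamma^{-1}\ln(1/\gamma)$. There are $I=MB$ groups, arranged in $M$ consecutive blocks of length $B$. If $i$ is the $j$th group of its block, put $\ell_i=\ell_*+j$ and $p_i=e^{\ell_i}$. Let $\theta_0=1$ and $\theta_i=p_i\theta_{i-1}$. Then
\begin{equation}\label{eq:spread}
\ln(\theta_I/\theta_1)\le M(B+\ell_*+1)^2/2,\qquad\sum_ip_i^{-\gamma}\le M\gamma\sum_{j\ge1}e^{-\gamma j}\le M .
\end{equation}

Let $a_0=0$. For numbers $c_i>0$, let \emph{layer $i$} be the interval $(a_{i-1},a_i]$ of length $c_ip_i^{1-\gamma}$, and on it set
\[
\theta_iu'(a_{i-1}+z)=p_i\min\bigl\{1,(c_i/z)^{1/(1-\gamma)}\bigr\}.
\]
Across layer $i$, $u'$ falls from $1/\theta_{i-1}$ to $1/\theta_i$. Above $a_I$ let $u'(s)=e^{a_I-s}/\theta_I$. Then $u$ is admissible and strictly increasing, and $\theta_iu'\le1$ above $a_i$.

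Define the masses by $Q_i=\gamma/(c_ip_i)$. Choose the $c_i$ successively, so large that the $Q_i$ strictly decrease and
\begin{equation}\label{eq:small}
Q_i\theta_iu(a_{i-1})\le\gamma/B .
\end{equation}
Let $S=\sum_iQ_i(a_i-a_{i-1})=\gamma\sum_ip_i^{-\gamma}\le\gamma M$.

For $y\ge0$, let $f_i(y)$ be $Q_ie^y$ times the length of the part of layer $i$ on which $\theta_iu'\ge e^y$. Then $f_i(y)=\gamma e^{\gamma(y-\ell_i)}$ for $y\le\ell_i$, and $f_i(y)=0$ for $y>\ell_i$. As in (\ref{eq:cake}),
\begin{equation}\label{eq:layer}
Q_i\theta_i\bigl(u(a_i)-u(a_{i-1})\bigr)=f_i(0)+\int_0^\infty f_i(y)\,dy=1-(1-\gamma)p_i^{-\gamma}.
\end{equation}
The ladder with all groups and caps $a_i$ has a feasible outcome. By (\ref{eq:spread}), $R^*\ge M(B-1)$.

\textbf{Step 2: Runs.} Suppose that $J\ge0$ points cut $(0,\infty)$ into open intervals, on each of which $T$ is finite and concave or identically infinite. Take a feasible outcome. Among the quantities bought by group $i$, let $s_i$ maximize $T(s)-s$, and put $s_0=0$. The $s_i$ are nondecreasing, by incentive compatibility and strict monotonicity of $u$. The revenue is at most
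\[
S+\sum_iN_i\bigl(T(s_i)-s_i\bigr)=S+\sum_iE_i,\qquad E_i=Q_i\bigl[T(s_i)-T(s_{i-1})-(s_i-s_{i-1})\bigr].
\]
If $s_i=0$, then $E_i=0$. Call the $J$ points and the $J+1$ open intervals \emph{cells}. A \emph{run} is a maximal set of consecutive groups in one block whose $s_i$ lie in one cell. There are at most $2J+M$ runs.

Let $C=\gamma/(1-e^{-\gamma})\ge1$. We claim that the $E_i$ of a run sum to at most $C$, plus $\gamma/B$ for each of its groups.

If the cell is a point, only the first group of the run contributes. It does not prefer $s_{i-1}$, so $E_i\le Q_i\int_{s_{i-1}}^{s_i}(\theta_iu'-1)\,ds\le Q_i\theta_iu(a_i)$. This is at most $1+\gamma/B$ by (\ref{eq:small}) and (\ref{eq:layer}).

If the cell is an interval, let $\pi_i$ be the right derivative of $T$ at $s_i$. It is nonincreasing along the run. When $i$ is the first group of the run, read $\pi_{i-1}$ as $\infty$. Comparing $s_i$ with slightly smaller quantities shows that $\theta_iu'\ge\pi_i$ on $(0,s_i)$. For each $s\in[s_{i-1},s_i]$, the optimality of $s_i$ and the concavity of $T$ give
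\[
T(s_i)-T(s_{i-1})\le\pi_{i-1}(s-s_{i-1})+\theta_i\bigl(u(s_i)-u(s)\bigr),
\]
with $\infty\cdot0=0$. Minimizing over $s$ yields
\[
E_i\le Q_i\int_{s_{i-1}}^{s_i}\bigl(\min\{\theta_iu',\pi_{i-1}\}-1\bigr)\,ds .
\]
Put $y_i=\ln\max\{\pi_i,1\}$. The integrand is positive only where $s\le a_i$ and $\theta_iu'\ge e^{y_i}$. Using (\ref{eq:small}) below layer $i$ and level sets within it, we obtain
\[
E_i\le\frac\gamma B+f_i(y_i)+\int_{y_i}^{y_{i-1}}f_i(y)\,dy .
\]
Let $G(z)=\min\{1,e^{\gamma z}\}$. The integral equals $G(y_{i-1}-\ell_i)-G(y_i-\ell_i)\ge0$. Moreover $f_i(y_i)\le C[G(y_i-\ell_i)-G(y_i-\ell_i-1)]$. Hence
\[
E_i\le\frac\gamma B+C\bigl[G(y_{i-1}-\ell_i)-G(y_i-\ell_i-1)\bigr].
\]
Within a block $\ell_{i+1}=\ell_i+1$, so the brackets telescope to at most $1$ over the run. This proves the claim. The revenue of $T$ is therefore at most
\begin{equation}\label{eq:runs}
2\gamma M+C(2J+M).
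\end{equation}

\textbf{Step 3: Choice of parameters.} Take $B=\lfloor\sqrt{2L/M}-\ell_*-1\rfloor$. When $B\ge1$, the spread is at most $H$ by (\ref{eq:spread}).

With $M=1$ and $J=0$, (\ref{eq:runs}) gives $\Rc\le C+2\gamma$. Under a flat fee every positive purchase equals the cap. There is then at most one run, so $\Rf\le C+2\gamma$ as well. The first three ratios in the theorem are thus at least $(B-1)/(C+2\gamma)$. Let $H\to\infty$ and then $\gamma\to0$, so that $C\to1$.

For $J\ge1$, take $M=J$ and $\gamma=1/2$. Then $C<1.28$ and $\ell_*<1.4$. We may assume $\sqrt{2L/J}>5$, since otherwise the bound is trivial. Then $R^J\le5J$ and $R^*\ge J(\sqrt{2L/J}-5)$, as required.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:up}}\label{ap:up}

We keep the notation of Section~\ref{sec:keep}.

\textbf{Step 1: The weight.} The function $\psi(w)=1-w+w\ln w$ decreases continuously from $\psi(0)=1$ to $\psi(1)=0$. Let $Y=2\sqrt L$ and $w(y)=\psi^{-1}(y/Y)$ for $0\le y\le Y$. Then $w$ is decreasing, and
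\begin{equation}\label{eq:area}
\int_0^Yw(y)\,dy=Y\int_0^1\psi(w)\,dw=\frac Y4 .
\end{equation}
On $[0,Y\psi(\delta)]$ we have $w\ge\delta$, so $h(y)=\eta(1/w(y))$ is defined and continuous there. Since $x-1-\ln x=\psi(w)/w$ for $x=1/w$, (\ref{eq:eta}) gives
\begin{equation}\label{eq:flux}
w(y)h(y)\le(1+3\delta)\,y/Y,\qquad 0\le h(y)\le y_* .
\end{equation}
The function $\psi^{-1}$ is uniformly continuous. For all $H$ above a threshold that depends only on $\delta$, it varies by at most $\delta^2$ on intervals of length $y_*/Y$. For such $H$,
\begin{equation}\label{eq:slow}
w\bigl(y-h(y)\bigr)\le(1+\delta)w(y)\qquad\bigl(y_*\le y\le Y\psi(\delta)\bigr).
\end{equation}

\textbf{Step 2: The dynamic program.} For real $y$, let $W_k(y)$ be the supremum of the values of the schedules all of whose steps have phase at least $k$ and markup at most $y$. This function is nondecreasing in $y$ and nonincreasing in $k$, and $W_{K+1}=0$. By Lemma~\ref{le:sched}, $0\le W_k\le V$.

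Call a phase $k\ge1$ \emph{short} if $\Delta_k\le Y\psi(\delta)$, and \emph{long} otherwise. Let $k$ be short and $y_*\le y\le\Delta_k$. The step $(k,y,1/w(y))$ can be put in front of any schedule counted by $W_{k+1}(y-h(y))$. Hence $W_k(y)\ge g_k(y)/w(y)+W_{k+1}(y-h(y))$, that is,
\begin{equation}\label{eq:bell}
g_k(y)\le w(y)\bigl[W_k(y)-W_{k+1}(y)\bigr]+w(y)\bigl[W_{k+1}(y)-W_{k+1}(y-h(y))\bigr].
\end{equation}
We integrate over $[y_*,\Delta_k]$, which may be empty, and sum over the short phases. The first brackets are nonnegative for all $k$ and telescope. By (\ref{eq:area}), they contribute at most $VY/4$ in total.

\textbf{Step 3: The cost of descending.} Fix a short phase $k$. For $0\le z<V$ let
\[
\mathcal E_z=\bigl\{y\in[y_*,\Delta_k]:\ W_{k+1}(y-h(y))\le z<W_{k+1}(y)\bigr\}.
\]
The integral of the second term of (\ref{eq:bell}) equals $\int_0^V\int_{\mathcal E_z}w(y)\,dy\,dz$.

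If $y,y'\in\mathcal E_z$, then $W_{k+1}(y')>z\ge W_{k+1}(y-h(y))$, so $y'>y-h(y)$. Suppose that $\mathcal E_z$ is nonempty, with supremum $\bar y$. The continuity of $h$ gives $\mathcal E_z\subseteq[\bar y-h(\bar y),\bar y]$. By (\ref{eq:slow}) and (\ref{eq:flux}),
\[
\int_{\mathcal E_z}w(y)\,dy\le h(\bar y)\,w\bigl(\bar y-h(\bar y)\bigr)\le(1+\delta)(1+3\delta)\frac{\Delta_k}Y .
\]
Let $c_\delta=\max\{(1+\delta)(1+3\delta),\,1/\psi(\delta)\}$. We have shown that
\begin{equation}\label{eq:short}
\sum_{k\text{ short}}\int_{[y_*,\Delta_k]}g_k(y)\,dy\le\frac{VY}4+c_\delta V\sum_{k\text{ short}}\frac{\Delta_k}Y .
\end{equation}

\textbf{Step 4: Summation.} We bound the remaining parts of $A_v(\lambda)$ by (\ref{eq:basic}). Phase $0$ contributes at most $V$. Each long phase has $r_k\le V\le c_\delta V\Delta_k/Y$. In the expansions (\ref{eq:cake}) of the short phases, the terms $g_k(0)$ and the integrals over $y<y_*$ total at most $(1+y_*)V$. Together with (\ref{eq:short}) and $\sum_{k\ge1}\Delta_k\le L$, this gives
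\[
\frac{A_v(\lambda)}V\le2+y_*+\frac Y4+\frac{c_\delta L}Y=2+y_*+\frac{1+c_\delta}2\sqrt L .
\]
Since $\lambda S=2V$, Lemma~\ref{le:smooth} yields
\[
\frac{R^*}{\Rs}\le2\varepsilon^{-1-1/\varepsilon}+\frac{2+y_*}{1-2\varepsilon}+\frac{1+c_\delta}{2(1-2\varepsilon)}\sqrt L .
\]
The first two terms depend only on $\delta$. The coefficient of $\sqrt L$ tends to $1$ as $\delta\to0$. Letting $H\to\infty$ and then $\delta\to0$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:log}}\label{ap:log}

\textbf{Upper bound.} Let $V=\Rt$ and $\lambda S>V$, and use the notation of Section~\ref{sec:dec}. Put $z_k=\ln(\vartheta_k/\lambda)$. Then $u(b_k)=z_k^+$, and $g_k(y)=0$ for $y\ge z_k$. Lemmas~\ref{le:clear} and~\ref{le:three} give $\sum_kg_k(y)\le V$ and $r_k\le\rho_kz_k^+\le V$.

By (\ref{eq:cake}), the phases with $z_k\le1$ contribute at most $2V$ to $A_u(\lambda)$. The first phase $m$ with $z_m>1$, if there is one, contributes at most $V$. For $k>m$,
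\[
r_k=\rho_k(z_k-z_{k-1})\le V\,\frac{z_k-z_{k-1}}{z_k}\le V\ln\frac{z_k}{z_{k-1}} .
\]
These terms sum to at most $V\ln((z_m+L)/z_m)\le V\ln(1+L)$. Apply Lemma~\ref{le:bench} and let $\lambda S$ decrease to $V$.

\textbf{Lower bound.} For an integer $I\ge2$, let
\[
B=I^{\lceil\ln^2I\rceil},\qquad\beta=\ln B,\qquad n=B/I,\qquad\chi=\sum_{i=1}^I\frac1i .
\]
With $\omega_{I+1}=0$, put
\[
\theta_i=B^i,\qquad\omega_i=\frac1{i\beta},\qquad N_i=\frac{\omega_i-\omega_{i+1}/I}{\theta_i},\qquad S=\frac\chi\beta .
\]
These $\omega_i$ are the weights of Lemma~\ref{le:copy} for this $n$, and $(1-1/I)\omega_i\le\theta_iN_i\le\omega_i$. The ladder with all groups and caps $B^i-1$ uses a total rate of at most $\sum_i\omega_i=S$. Hence
\[
R^*\ge\sum_iQ_i\theta_i\beta\ge(1-1/I)\chi .
\]

Apply Lemma~\ref{le:copy} with $\kappa=2$, so that $\kappa N_i\ge\omega_i/\theta_i$. The $i$th expression in braces is at most
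\[
\phi_i(s)=\omega_i\ln(1+s)-\omega_{i+1}\ln(1+ns)-\omega_is/\theta_i .
\]
We use $\ln(1+s)\le i\beta+s/\theta_i$. This gives $\phi_I\le1$. Now let $i<I$. For $s\le1$ we have $\phi_i(s)\le\omega_i\ln2$. For $s\ge1$ we have $1+ns\ge n(1+s)/2$, and so
\[
\phi_i(s)\le(\omega_i-\omega_{i+1})i\beta-\omega_{i+1}\bigl(\beta-\ln(2I)\bigr)=\omega_{i+1}\ln(2I).
\]
In both cases $\phi_i(s)\le\omega_i\ln(2I)$. Since $\beta\ge\ln^3I$,
\[
\Rs\le1+\bigl(2+\ln(2I)\bigr)\frac\chi\beta=1+O\Bigl(\frac1{\ln I}\Bigr).
\]
Thus $R^*/\Rs\ge\ln I-O(1)$. The logarithm of the spread is $(I-1)\beta=O(I\ln^3I)$. For large $H$ we may therefore take $I=\lfloor L/\ln^4L\rfloor$, which gives a ratio of at least $\ln L-O(\ln\ln L)$.\hfill$\blacksquare$

\end{document}
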